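# Recoverability versus Durability under Continuous Control: A Topological Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is resilient with respect to a requirement $\varphi$ if it recovers from a violation within time $\alpha$ and then maintains $\varphi$ for time $\beta$. We ask which pairs $(\alpha,\beta)$ a controller can guarantee over a compact set of initial states, when its trajectories depend continuously on the initial state and $\varphi$ is a smooth predicate with a compact regular boundary. For every plant we prove $\alpha\ge\kappa\beta$, where the integer $\kappa$ is a relative Lusternik–Schnirelmann category of the violation region. Plants that can follow all slow paths from rest achieve $\alpha=\kappa\beta+\tau$, with $\tau$ independent of $\beta$. Bracket-generating driftless plants achieve this within any tolerance. If short-lived recoveries are forgiven, the slope becomes a sectional category $\gamma\le\kappa$, and the gap can be linear in the dimension even for a single integrator. For bracket-generating driftless plants on compact manifolds, we construct one smooth time-invariant dynamic feedback under which every trajectory has, after a bounded transient, at most $\gamma$ bursts of violation of bounded length. No continuous controller guarantees fewer. We compute the slopes exactly in two case studies.

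## 1 Introduction

A resilient system may violate a requirement, but it has to come back soon and then stay. Chen et al. [1] expressed this in Signal Temporal Logic (STL) as

$$R_{\alpha,\beta}(\varphi)\equiv\neg\varphi\,\mathbf U_{[0,\alpha]}\mathbf G_{[0,\beta)}\varphi .$$

They kept *recoverability* $\alpha$ and *durability* $\beta$ as separate objectives, which raises the question of how much of one must be paid for the other.

Consider a UAV that has been knocked into an arbitrary attitude. It must return to within $10^\circ$ of a reference attitude and remain there for $\beta$ seconds. From any single initial attitude this takes a bounded time, after which the UAV can stay forever. There appears to be no trade-off. Now ask for one controller that handles all initial attitudes and is continuous, as PID laws and ReLU networks are. We show that its worst-case recovery time is at least $3\beta$, however strong the motors are, and that the factor 3 is exact.

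*Our Contributions.* We treat a smooth predicate with a compact regular boundary and a compact set of initial states.

1. **The front (Theorem 1).** Every continuous controller, for every plant, obeys $\alpha\ge\kappa\beta$ for a topological integer $\kappa$. The bound is attained up to an additive constant by plants that can follow all slow paths from rest, and within any tolerance by bracket-generating driftless plants. The stability template $\mathbf F_{[0,\alpha]}\mathbf G_{[0,\beta)}\varphi$ obeys the same law with another integer $\gamma$.
2. **Resilience versus stability (Theorem 2).** The formula of [1] differs from the stability template in requiring the *first* recovery to last. In $\mathbb R^n$, this can raise the slope from $0$ to at least $\lfloor(n-1)/3\rfloor$.
3. **An optimal feedback (Theorem 3).** Any continuous controller can be made to violate $\varphi$ at any $\gamma$ prescribed instants. For bracket-generating driftless plants on compact manifolds, one smooth feedback confines all violations to a transient and $\gamma$ bounded bursts, from every state of the plant and the controller.

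The bound $\alpha\ge\kappa\beta$ extends to finely sampled signals and, under arbitrarily small sensor noise, to discontinuous controllers without discrete memory. Controllers that latch a discrete decision can evade it.

## 2 Preliminaries

*Requirements.* Signals take values in a connected smooth $n$-manifold $X\subseteq\mathbb R^N$ without boundary. The requirement is $\varphi\equiv(\mu(x)\ge0)$ with $\mu$ smooth. We write

$$K=\{\mu\ge0\},\qquad W=\{\mu\le0\},\qquad B=\{\mu=0\}.$$

Throughout, we assume that $B\neq\emptyset$ and that, for some fixed $\varepsilon>0$, the set $\{|\mu|\le3\varepsilon\}$ is compact and contains no critical point of $\mu$. This set, the *collar*, is then diffeomorphic to $B\times[-3\varepsilon,3\varepsilon]$, with $\mu$ as the second coordinate.

*Specifications.* We use continuous-time STL [3]; Remark 1 treats discrete time. A signal $\xi$ satisfies $R_{\alpha,\beta}(\varphi)$, where $\beta>0$, if some $\sigma\in[0,\alpha]$ has

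$$\mu(\xi(t))<0\ \text{ on }[0,\sigma),\qquad \mu(\xi(t))\ge0\ \text{ on }[\sigma,\sigma+\beta).$$

It does so *within tolerance* $\eta>0$ if these inequalities hold in the weaker forms $\mu<\eta$ and $\mu>-\eta$, where we still require $\sigma=0$ if $\xi(0)\in K$. The stability template $S_{\alpha,\beta}(\varphi)\equiv\mathbf F_{[0,\alpha]}\mathbf G_{[0,\beta)}\varphi$ and its tolerant version keep only the condition on $[\sigma,\sigma+\beta)$.

*Controllers.* A plant is a system $\dot s=f(s,u)$ with input constraints and a continuous output in $X$. Disturbances leave it in a state $s_0(x)$ with output $x$, where $x$ ranges over a nonempty compact set $D\subseteq X$ and $s_0$ is continuous. A controller produces an output signal $\xi_x:[0,\infty)\to X$ for each $x\in D$. It *enforces* a formula if every $\xi_x$ satisfies it.

The controller is *continuous* if $(x,t)\mapsto\xi_x(t)$ is continuous. This holds for every forward-complete, locally Lipschitz closed loop, possibly time-varying and with continuously initialized memory.

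*Plants.* Our lower bounds hold for all plants. Our upper bounds concern two classes.

- A plant is *agile* if it starts at rest and can follow slow paths. Precisely, there is an $r$ such that every compact $C\subseteq X$ has a $\delta>0$ with the following property. Each smooth path in $C$ that starts in $D$, is initially constant, and has derivatives of orders $1,\dots,r$ bounded by $\delta$ is produced by an admissible input. This input is a continuous function of the current point and these derivatives. Examples are integrator chains, fully actuated mechanical systems, and the position of a quadrotor [4], provided the inputs needed at rest are interior to the input set.
- A *bracket-generating driftless* plant is $\dot x=\sum_j u_jg_j(x)$ with $|u_j|\le1$, where the smooth fields $g_j$ and their iterated Lie brackets span every tangent space of $X$. The unicycle is an example.

## 3 The Limits of Resilience

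We first define the two integers, then determine the fronts, and finally turn to feedback.

### 3.1 Two Topological Invariants

A set $U$ *deforms into* $Z$ *within* $Y$ if there is a continuous $H:U\times[0,1]\to Y$ with $H(x,0)=x$ and $H(x,1)\in Z$.

**Definition 1 (Stability and Resilience Categories).**

- $\gamma$ is the least $k$ such that $D$ is covered by $k+1$ relatively open sets, each of which deforms into $K$ within $X$.
- $\kappa$ is the least $k$ such that $D\cap W$ is covered by relatively open sets $U_0,\dots,U_k$, each of which deforms into $B$ within $W$, where $U_0$ contains $D\cap B$ and its deformation keeps these points fixed.

Neither number involves the dynamics. For $D=X$, the number $\gamma$ is the sectional category of the inclusion $K\subseteq X$ [5], which is the Lusternik–Schnirelmann category of $X$ when $K$ is a ball [6]. The number $\kappa$ is then the covering form [7] of the relative category [8] of $B\subseteq W$. Standard methods give the following bounds.

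**Lemma 1.**
1. $\gamma\le\kappa\le n$.
2. If the pair $(W,B)$ is $(a-1)$-connected, $a\ge1$, then $\kappa\le\lfloor n/a\rfloor$.
3. If $D=X$ and $k$ cohomology classes of $X$ that vanish on $K$ have a nonzero product, then $\gamma\ge k$.

The lemmas are proved in Appendix B.

### 3.2 The Recoverability–Durability Front

The upper bounds use a short list of maneuvers. Each is defined for all initial states, and at least one succeeds from any given state.

**Lemma 2 (Maneuvers).** There are continuous maps $p_0,\dots,p_\kappa:D\times[0,1]\to X$ with $p_i(x,0)=x$ such that:

- (a) every $x\in D$ has an $i$ with $\mu(p_i(x,1))\ge\varepsilon/2$;
- (b) once a path $p_i(x,\cdot)$ is in $K$, it remains there;
- (c) the paths are smooth and constant near both ends, and all their derivatives are jointly continuous.

If (b) is dropped, $\gamma+1$ maps suffice.

Driftless plants can imitate arbitrary motions. We state this classical fact in the form we need, with controller memory $z\in\mathbb R^d$.

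**Lemma 3 (Imitation).** Consider a bracket-generating driftless plant and a compactly supported smooth vector field $F$ on $X\times\mathbb R^d$. For each small $\Delta>0$ there is a smooth time-periodic feedback for $(u,\dot z)$, with $|u_j|\le1$, such that, uniformly in the starting point $q$ as $\Delta\to0$:

- (a) the path traced during one period has diameter $o(1)$;
- (b) the period map is $P(q)=q+\Delta F(q)+o(\Delta)$;
- (c) $\dot z$ is always a nonnegative multiple of the $z$-component of $F$.

**Theorem 1 (Resilience Law).**
1. For any plant, if a continuous controller enforces $R_{\alpha,\beta}(\varphi)$, even just within tolerance $\varepsilon$, then $\alpha\ge\kappa\beta$.
2. For an agile plant there is a $\tau$ such that, for every $\beta>0$, some continuous controller enforces $R_{\kappa\beta+\tau,\,\beta}(\varphi)$.
3. For a bracket-generating driftless plant and any $\eta>0$, statement 2 holds within tolerance $\eta$, with $\tau$ depending on $\eta$.

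All three statements also hold with $S$ and $\gamma$ in place of $R$ and $\kappa$. In that case statement 3 needs no tolerance.

The theorems are proved in Appendix C. The controllers in statements 2 and 3 store the initial state and execute a plan that depends on it continuously.

For agile plants, the Pareto front therefore lies between the lines $\alpha=\kappa\beta$ and $\alpha=\kappa\beta+\tau$. Stronger actuators can reduce $\tau$ but cannot change the slope. In the notation of [1], every continuous controller has $\sup_x t_{rec}\ge\kappa\cdot\inf_x t_{dur}$.

*Remark 1 (Discrete time).* Let $\alpha,\beta$ be integers and evaluate $R_{\alpha,\beta}(\varphi)$ on samples at integer times, as in [1]. Suppose $\mu(\xi_x)$ changes by less than $\varepsilon$ within each time step. Then satisfaction on the samples implies satisfaction within tolerance $\varepsilon$, with the same $\sigma$, so again $\alpha\ge\kappa\beta$. Conversely, a continuous-time witness $\sigma$ gives the sampled witness $\lceil\sigma\rceil$. Thus statement 2 carries over after rounding $\tau$ up.

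*Remark 2 (Why allow a tolerance?).* If $\kappa\ge1$, exact enforcement by a continuous controller makes some signal remain in $B$ for a positive time upon recovery. Otherwise every signal starting in $W$ would have $\mu>0$ at times arbitrarily soon after its recovery time $\sigma(x)$. Then $\sigma$ would be upper semicontinuous, and it is lower semicontinuous because $K$ is closed. The deformation $(x,s)\mapsto\xi_x(s\sigma(x))$ would give $\kappa=0$. This is Ważewski's argument [9]. Statement 1 shows that relaxing the boundary slightly does not improve the slope.

*Remark 3 (The role of continuity).* A controller for an agile plant that selects a successful maneuver by a discrete decision recovers in bounded time and stays forever. Under sensor noise, however, discontinuous dependence on the measurement is not enough, as the next result shows.

**Proposition 1.** Consider a closed loop $\dot q=G(t,q,m)$ on a properly embedded submanifold of a Euclidean space. Here $q=(s,z)$ consists of the plant state and the controller memory, $q(0)$ is continuous in $x\in D$, and $m$ is a measurement of $s$. Let $G$ be bounded, measurable in $t$, and Lipschitz in $q$ uniformly in $(t,m)$. Its dependence on $m$ is arbitrary. Suppose that for some $\delta>0$, the formula $R_{\alpha,\beta}(\varphi)$ holds from every $x\in D$ under every piecewise-constant measurement with $|m(t)-s(t)|\le\delta$. Then $\alpha\ge\kappa\beta$.

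The proof is in Appendix A.

When $X=\mathbb R^n$ we always have $\gamma=0$, so one might expect topology to matter little for linear plants. This is false for the resilience formula.

**Theorem 2 (Resilience versus Stability).** For every $n\ge2$ there is a requirement on $X=\mathbb R^n$, as in Section 2 and with $W$ compact, such that for any closed ball $D\supseteq W$,

$$\gamma=0\qquad\text{and}\qquad\kappa\ge\lfloor(n-1)/3\rfloor .$$

With Lemma 1, the steepest resilience front of the single integrator in $\mathbb R^n$ thus has slope $\Theta(n)$, while all its stability fronts have slope $0$.

### 3.3 One Feedback for All Time Bounds

The plans of Theorem 1 need to know $\beta$ and the time of the disturbance. If short-lived recoveries are allowed, neither is needed.

**Theorem 3 (Optimal Number of Relapses).**
1. For any plant, any continuous controller and any instants $t_1,\dots,t_\gamma$, there is an $x\in D$ with $\mu(\xi_x(t_i))\le-2\varepsilon$ for all $i$.
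2. Let $X$ be compact, $D=X$, and the plant bracket-generating and driftless. There are a constant $\tau$ and a smooth time-invariant dynamic feedback, with memory in the product of a closed ball and a circle, with the following property. From every initial state of the plant and the memory, the times at which $\varphi$ is violated are covered by $[0,\tau]$ and $\gamma$ further intervals of length $\tau$. This persists under all sufficiently small bounded disturbances of $\dot x$.

Choosing widely spaced instants in statement 1 shows that the number of intervals in statement 2 cannot be reduced. Since the guarantee holds from every state, it restarts after each displacement of the plant, without any detection or reset.

Call a specification *monotone* if it depends only on the set of violation times and is preserved when this set shrinks. Every STL formula built from positive occurrences of $\varphi$ is monotone.

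**Corollary 1.** Assume the setting of Theorem 3(2).
1. A monotone specification that some continuous controller enforces must allow violations at any $\gamma$ instants.
2. The feedback of Theorem 3 enforces every monotone specification that allows violations throughout $[0,\tau]$ and any $\gamma$ intervals of length $\tau$.
3. This feedback enforces $S_{\gamma\beta+(\gamma+1)\tau,\,\beta}(\varphi)$ for all $\beta>0$ simultaneously.

*Proof.* Statements 1 and 2 follow directly from the theorem. For statement 3, remove the interiors of the $\gamma$ intervals from $[\tau,(\gamma+1)(\tau+\beta)]$. At most $\gamma+1$ closed intervals remain, of total length at least $(\gamma+1)\beta$. One of them has length at least $\beta$, and $\varphi$ holds on it because $K$ is closed. ∎

## 4 Case Study

We compute the slopes for requirements from the two application domains of [1]. The bounds concern the worst initial state, and say nothing about how likely that state is.

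### 4.1 UAV Flight

*Leaving a no-fly zone.* Let $X=\mathbb R^3$, let $W$ be a solid ellipsoid, and let $D\supseteq W$. Then $\gamma=0$. A ball does not retract onto its boundary, so $\kappa\ge1$. Taking $U_0=W\cap\{\mu>-\varepsilon\}$ and $U_1=W$ gives $\kappa=1$. A continuous controller can therefore take a quadrotor out of the zone for good in bounded time. If the *first* exit must last for time $\beta$, the optimal recovery time is $\beta+O(1)$.

*Attitude recovery.* Let $D=X=SO(3)$ and $\mu(x)=\operatorname{tr}x-1-2\cos\vartheta$, with $0<\vartheta<\pi$. Then $K$ is the ball of rotations by an angle of at most $\vartheta$. The generator of $H^1(SO(3);\mathbb Z_2)$ vanishes on $K$ and has a nonzero cube. Lemma 1 gives $\gamma=\kappa=3$.

For a rigid body that starts at rest and has three bounded torques, the optimal recovery time is thus $3\beta+O(1)$, whether $\vartheta$ is $1^\circ$ or $179^\circ$. If instead two or three body rates are the inputs, Theorem 3 gives a smooth feedback with at most three relapses, and two cannot be guaranteed.

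### 4.2 Multi-Agent Flocking

Consider $n$ boids with headings $\theta_i$ and dynamics $\dot\theta_i=u_i$, $|u_i|\le1$. Then $D=X$ is the $n$-torus. We require the flock to advance toward its destination at a fraction $p\in(-1,1)$ of full speed:

$$\mu(\theta)=\tfrac1n\textstyle\sum_i\cos\theta_i-p .$$

Assume that $n(1-p)/2$ is not an integer, and let $a=\lceil n(1-p)/2\rceil$.

The function $-\mu$ is a Morse function with critical set $\{0,\pi\}^n$. A critical point with $k$ reversed boids has index $k$, and it lies in $W$ exactly when $k\ge a$. So $(W,B)$ is $(a-1)$-connected, and $K$ has the homotopy type of a complex of dimension less than $a$. Every class of degree $a$ therefore vanishes on $K$. Taking disjoint blocks of $a$ coordinate classes gives $\lfloor n/a\rfloor$ such classes with a nonzero product. By Lemma 1,

$$\gamma=\kappa=\left\lfloor\frac{n}{\lceil n(1-p)/2\rceil}\right\rfloor .$$

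| Required progress $p$ | 0.95 | 0.9 | 0.75 | 0.5 | 0.1 |
|---|---|---|---|---|---|
| Slope for $n=30$ | 30 | 15 | 7 | 3 | 2 |

For $n=30$, $p=0.9$ and $\beta=30$ seconds, every continuous controller needs $\alpha\ge450$ seconds. Any single initial configuration can be aligned permanently within $\pi$ seconds.

## 5 Related Work

The resilience formula and its two-dimensional semantics are due to Chen et al. [1]. Their follow-up [2] computes Pareto-optimal trajectories by mixed-integer programming, for a linear plant, a finite horizon and one initial state. Our trade-off arises across initial states, so it does not appear in that problem. Other work measures resilience by the largest tolerable disturbance and trades it against control effort [10].

Topological obstructions to continuous feedback are well known for stabilization [11, 12] and safety [13, 14], and hybrid control is a standard way around them [15]. Lamport [16] argued that a continuous device cannot make a discrete decision in bounded time. These are impossibility results. Their style of argument yields $\alpha\ge\beta$ in our examples, but not the exact slope.

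The invariants are not new [5–8]. Farber [17] used sectional category to count the continuous rules that a motion planner needs, and Baryshnikov [18] studied the discontinuity sets of stabilizing feedback. Here no discontinuity is allowed, and the category is paid for in time. The lower bound involving $\gamma$ is Whitehead's description of category [6] read along the time axis, and Lemma 1 adapts the classical dimension and cup-length estimates. To our knowledge, the law for $\kappa$, the matching controllers, and Theorems 2 and 3(2) are new.

Several tools are borrowed. Periodic feedback for driftless systems is in the tradition of Coron [19]. The averaging in Proposition 1 is familiar from the theory of measurement noise [20]. Theorem 2 uses Higman's group [21] and the plus construction in the spirit of Kan and Thurston [22].

## 6 Conclusion

Under continuous control, each unit of guaranteed durability costs at least $\kappa$ units of worst-case recovery time, or $\gamma$ units if failed recoveries are forgiven. These rates are exact for agile plants and, with a tolerance in the first case, for bracket-generating driftless plants. Our results concern a single state predicate. The exact fronts for several simultaneous requirements, for static feedback, and for plants that cannot come to rest remain open.

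## A Proof of Propositions

**Proposition 1.** Choose measurement values $m_j$ and a locally finite smooth partition of unity $\lambda_j(s)$ such that $\lambda_j(s)>0$ implies $|s-m_j|<\delta/2$. The averaged system

$$\dot q=\textstyle\sum_j\lambda_j(s)\,G(t,q,m_j)$$

is bounded and locally Lipschitz. Its solutions $\bar q_x=(\bar s_x,\bar z_x)$ therefore form a continuous family.

Fix $x$ and divide $[0,\alpha+\beta]$ into short intervals. In the interval starting at $t_k$, present each $m_j$ for a fraction $\lambda_j(\bar s_x(t_k))$ of the time. As the mesh tends to zero, the indicator of "$m(t)=m_j$" converges weak-* to $\lambda_j(\bar s_x(t))$. Only finitely many $j$ occur, so by Gronwall's inequality the resulting solutions converge uniformly to $\bar q_x$.

For a fine mesh, the measurement error is thus below $\delta$, and the values of $\mu$ along the two solutions differ by less than $\varepsilon$. The noisy solution satisfies $R_{\alpha,\beta}(\varphi)$, so the averaged one satisfies it within tolerance $\varepsilon$. The proof of Theorem 1(1) applies to any continuous family of signals with $\xi_x(0)=x$, and gives $\alpha\ge\kappa\beta$. ∎

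## B Proof of Lemmas

We use two elementary constructions.

*Cutting off.* Let $H$ deform an open set $U$, and let $\lambda$ be a continuous function with values in $[0,1]$ and support in $U$. Then $H(x,\lambda(x)s)$ extends continuously by constant paths outside $U$, and agrees with $H$ where $\lambda=1$.

*The push.* On the collar, take a field $\nu(\mu)\,\partial/\partial\mu$, where $\nu\ge0$ is smooth, is supported in $(-3\varepsilon,3\varepsilon)$, and equals $\varepsilon$ on $[-\varepsilon,\varepsilon]$. Extend it by zero. Its flow never decreases $\mu$, and in unit time it carries $\{\mu\ge-\varepsilon/2\}$ into $\{\mu\ge\varepsilon/2\}$.

**Lemma 1.** We start with statement 2. Let $j=\lfloor n/a\rfloor+1$, and let $T\subseteq W^j$ consist of the tuples with at least one coordinate in $B$. Triangulate $(W,B)$. Up to homotopy equivalence relative to $B$, this pair has no relative cells of dimension below $a$ [23, Prop. 4.15]. Hence $(W^j,T)$ has none below $ja>n$, and is $n$-connected.

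Since $\dim W=n$, the diagonal $(W,B)\to(W^j,T)$ is homotopic relative to $B$ to a map into $T$ [23, Lemma 4.6]. Let $h_1,\dots,h_j$ be the components of this homotopy. The open sets $\{x\in W:\mu(h_i(x,1))>-\varepsilon\}$ cover $W$ and contain $B$. Each deforms into $B$, keeping $B$ fixed, by following $h_i$ and then the collar. Intersecting them with $D$ gives $\kappa\le j-1$.

For statement 1, every component of $W$ meets $B$ because $X$ is connected. So $a=1$ is always allowed, and $\kappa\le n$. Given a cover as in the definition of $\kappa$, the sets $U_0\cup(D\cap K)$ and $U_i\setminus B$, $i\ge1$, are open in $D$, cover it, and deform into $K$. Hence $\gamma\le\kappa$.

For statement 3, a class that vanishes on $K$ vanishes on every set that deforms into $K$. We then use the standard *cup-length principle*: if classes $c_1,\dots,c_k$ vanish on open sets $V_1,\dots,V_k$ respectively, and these sets cover the space, then $c_1\cdots c_k=0$. Indeed, the product comes from the cohomology relative to $\bigcup V_i$. So $k$ sets cannot suffice, and $\gamma\ge k$. ∎

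**Lemma 2.** Take $U_0,\dots,U_\kappa$ from Definition 1, and remove $B$ from $U_i$ for $i\ge1$. Choose compact sets $C_i\subseteq U_i$ covering $D\cap W$.

*Step 1: Global maps.* Cut off the $i$-th deformation by a function equal to 1 on $C_i$. All resulting paths from $D\cap B$ are constant, so we may extend by constant paths on $D\cap K$. We obtain continuous maps $h_i:D\times[0,1]\to X$. Paths from $W$ stay in $W$, and $h_i(C_i,1)\subseteq B$.

*Step 2: No early contact.* For $x\in D\cap W$, whenever $h_i(x,s)$ lies in the collar, replace its collar coordinate $v$ by

$$\min\{v,\ \max\{\mu(x),-\varepsilon/2\}\}.$$

This changes neither the starting points, nor the constant paths, nor points with $v\le-\varepsilon/2$. So continuity is preserved. Now every path from outside $K$ stays outside $K$, and every $x\in D$ has a path that ends in $\{\mu\ge-\varepsilon/2\}$.

*Step 3: Rest near the boundary.* The map $h_0$ fixes $D\cap B$. By compactness there is a $\delta>0$ such that $\mu(h_0(x,s))>-\varepsilon/2$ for all $s$ whenever $\mu(x)\ge-2\delta$. Replace each $h_i(x,s)$ by $h_i(x,\chi(x)s)$, where $\chi:D\to[0,1]$ is continuous, is 0 on $\{\mu\ge-\delta\}$, and is 1 on $\{\mu\le-2\delta\}$. Both conclusions of Step 2 survive. All nonconstant paths now lie in one compact subset of $\{\mu<0\}$.

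*Step 4: Smoothing.* Reparametrize the paths to be constant near both ends. Mollify them in $s$ within $\mathbb R^N$, and project back to $X$ from a tubular neighborhood. For a narrow kernel, endpoints and constant paths are unchanged, and the other paths remain in $\{\mu<0\}$.

*Step 5: Entry.* Append the push to every path, with a smooth nondecreasing time parameter that is constant near both ends, and rescale to $[0,1]$. This gives (a) and (c). Property (b) holds because membership in $K$ does not change before the push, and $\mu$ does not decrease during it.

If (b) is not required, cut off the $\gamma+1$ deformations of Definition 1 in the same way, and apply only the smoothing and the push. ∎

**Lemma 3.** Call a field *basic* if it has the form $a(x,z)g_j(x)$ with $a$ smooth and compactly supported. By a partition of unity, the $X$-component of $F$ is a finite sum of fields $aY$, where $a$ is compactly supported and $Y$ is a right-nested bracket of the $g_j$. If $\chi$ is compactly supported and equals 1 near the support of $a$, then

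$$a[g_j,Y]=[\chi g_j,\,aY]-(g_ja)\,Y .$$

By induction on bracket length, the $X$-component of $F$ is a finite sum of iterated brackets of basic fields.

For a bracket $Z$ of length $\ell$, the corresponding nested commutator of time-$t$ flows is $q\mapsto q+t^\ell Z(q)+O(t^{\ell+1})$ [24]. This estimate is uniform because the supports are compact. Take $t=\Delta^{1/\ell}$ for each summand and compose the commutators. Finish with the time-$\Delta$ flow of the $z$-component of $F$. The resulting concatenation satisfies (a)–(c).

Suppose it runs the fields $A_1,\dots,A_J$ for signed times $t_1,\dots,t_J$. Choose smooth 1-periodic functions $b_k\ge0$ with integral 1 over a period and with successive disjoint supports in $(0,1)$. The law

$$\dot q=\Lambda^{-1}\textstyle\sum_k t_k\,b_k(t/\Lambda)\,A_k(q)$$

performs the concatenation once in each period $\Lambda$. For large $\Lambda$ its inputs satisfy $|u_j|\le1$. ∎

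## C Proof of Theorems

Write $\mu_x(t)=\mu(\xi_x(t))$.

### Theorem 1

**Statement 1.** Let $k=\lfloor\alpha/\beta\rfloor$. We show that $\kappa\le k$. Choose $b<\beta$ with $(k+1)b>\alpha$, and put $t_i=(i+1)b$ for $0\le i\le k$. Every window $[\sigma,\sigma+\beta)$ with $\sigma\in[0,\alpha]$ contains some $t_i$, and the window with $\sigma=0$ contains $t_0$.

The recovery time need not be continuous in $x$, so we construct continuous substitutes for it. For $x\in D\cap W$ let

$$J_i(x)=\{s\in[0,t_i]:\ \mu_x<2\varepsilon\text{ on }[0,s],\ \ \mu_x>-2\varepsilon\text{ on }[s,t_i]\}.$$

This set is an interval, being the intersection of an initial and a final segment of $[0,t_i]$. For fixed $s$, the set $O_{i,s}=\{x:s\in J_i(x)\}$ is open in $D\cap W$. Put $U_i=\bigcup_sO_{i,s}$.

If $\sigma$ witnesses the specification for $x$ and $t_i\in[\sigma,\sigma+\beta)$, then $\sigma\in J_i(x)$. Hence the $U_i$ cover $D\cap W$. Points of $D\cap B$ have $\sigma=0$, so they lie in $O_{0,0}$.

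Average the values $s$ with a partition of unity on $U_i$ subordinate to the sets $O_{i,s}$. Since $J_i(x)$ is convex, this gives a continuous function $s_i(x)\in J_i(x)$. For $i=0$, use the cover consisting of $O_{0,0}$ and the sets $O_{0,s}\setminus B$ with $s>0$. Then $s_0=0$ on $D\cap B$.

Define $c:\{\mu<2\varepsilon\}\to W$ as the identity on $\{\mu\le-3\varepsilon\}$. On the collar coordinate, let it stretch $[-3\varepsilon,-2\varepsilon]$ linearly onto $[-3\varepsilon,0]$ and send $[-2\varepsilon,2\varepsilon)$ to $0$.

Deform $x\in U_i$ by moving it along the collar to $c(x)$, and then following $c(\xi_x(t))$ for $0\le t\le s_i(x)$. This deformation stays in $W$. It ends in $B$, because $|\mu_x(s_i(x))|<2\varepsilon$. For $i=0$ it fixes $D\cap B$. Therefore $\kappa\le k\le\alpha/\beta$.

For $S$, the $k+1$ open sets $\{x\in D:\mu_x(t_i)>-2\varepsilon\}$ cover $D$. Each deforms into $K$ by following $\xi_x$ until time $t_i$ and then the collar. So $\gamma\le k$.

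**Statement 2.** Fix $L>0$. For $i=0,\dots,\kappa$ in turn, the plan performs a *round*:

1. traverse $p_i(x,\cdot)$ in time $L$;
2. rest for time $\beta$, whether or not $\varphi$ holds;
3. retrace the path to $x$ in time $L$.

After the last round it rests. The plan is continuous in $x$, is smooth in time, and stays in a fixed compact set. Its $j$-th derivative is $O(L^{-j})$, uniformly in $x$ and $\beta$. An agile plant can therefore follow it for some $L$ independent of $\beta$.

Let $i$ be the first index with $p_i(x,1)\in K$, which exists by Lemma 2(a). By Lemma 2(b), the signal never meets $K$ in an earlier round. In round $i$ it first meets $K$ at a time $\sigma\le i(\beta+2L)+L$, and it remains in $K$ until the end of the rest. Thus $R_{\kappa\beta+\tau,\beta}(\varphi)$ holds with $\tau=(2\kappa+1)L$.

For $S$, use the $\gamma+1$ maneuvers of Lemma 2. One of the rests is spent in $\{\mu\ge\varepsilon/2\}$, and it begins by time $\gamma\beta+(2\gamma+1)L$.

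**Statement 3.** Let $\Pi_x$ be the orthogonal projection of $\mathbb R^N$ onto $T_xX$. On $X\times\mathbb R^{N+1}$, with coordinates $(x,y,s)$, consider the field $(\Pi_xv(y,s),\,0,\,1)$, cut off away from the paths in question. For $v=\partial_sp_i$ and $y\in D$, its trajectory from $(y,y,0)$ has first component $p_i(y,\cdot)$.

Replace $v$ by a smooth uniform approximation. By Gronwall's inequality, the trajectories change arbitrarily little. Apply Lemma 3 to the resulting field for $1/\Delta\in\mathbb N$ periods. The local errors $o(\Delta)$ accumulate to $o(1)$. After slowing down to a common duration $L$, we obtain plant trajectories that are continuous in the initial point and as close as we wish to $p_i(x,t/L)$.

The plant can rest, and it can retrace these trajectories exactly. It can therefore execute the plan of statement 2 with an error in $\mu$ below $\min\{\eta,\varepsilon/2\}$, where $L$ is independent of $\beta$. The same witnesses $\sigma$ give $R$ within tolerance $\eta$, and $S$ exactly. ∎

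### Theorem 2

Let $m=n-1$, and embed the $m$-torus $T$ in $\mathbb R^n$. We surround $T$ by a violation region with the following property: any part of $T$ that deforms into the boundary carries none of the degree-3 cohomology of $T$.

*Step 1: An acyclic complex.* Let $Y$ be the presentation complex of Higman's group

$$\langle a_i,\ i\in\mathbb Z_4\ \mid\ a_i^{-1}a_{i+1}a_i=a_{i+1}^2\rangle .$$

The abelianized relation matrix is invertible over $\mathbb Z$, so $Y$ has the homology of a point. The generators have infinite order [21]. Hence $A=Y^m$ is a finite acyclic complex, and the product of $m$ copies of the loop $a_0$ is a map $j:T\to A$ that is injective on $\pi_1$.

The plus construction [23, Prop. 4.40] attaches finitely many 2-cells and 3-cells to $A$, giving a simply connected complex $A^+$ with the same homology. Thus $A^+$ is a contractible finite complex, and so an absolute retract.

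Let $O\subsetneq A^+$ be a standard open neighborhood of $A$ [23, Prop. A.5]. Its retraction $r:O\to A$ pushes points radially to the boundaries of the added cells. These cells have dimension at most 3, so $r(O\setminus A)$ lies in the 2-skeleton $A^{(2)}$.

*Step 2: The requirement.* Extend $j$ to a continuous map $\pi:\mathbb R^n\to A^+$ that, outside a large ball, is constant with a value not in $O$. Choose a smooth $\mu$ that is negative on the compact set $\pi^{-1}(A)$, positive outside $\pi^{-1}(O)$, and constant near infinity. By Sard's theorem, adding a small constant makes 0 a regular value. The assumptions of Section 2 then hold for small $\varepsilon$, and $W$ is compact.

We have $T\subseteq W\subseteq\pi^{-1}(O)$ and $B\subseteq\pi^{-1}(O\setminus A)$. So the map $f=r\circ\pi:W\to A$ satisfies

$$f|_T=j,\qquad f(B)\subseteq A^{(2)} .$$

*Step 3: Counting.* Let $\hat A$ be the covering space of $A$ that corresponds to the subgroup $j_*\pi_1(T)$, and let $\hat\jmath:T\to\hat A$ be the lift of $j$ inducing an isomorphism on $\pi_1$. Since $T$ is aspherical, there is a map $g:\hat A\to T$ with $g\hat\jmath\simeq\mathrm{id}_T$.

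Suppose $U\subseteq T$ deforms into $B$ within $W$. Compose the deformation with $f$ and lift it to $\hat A$. This shows that $\hat\jmath|_U$ is homotopic to a map into the 2-skeleton of $\hat A$. Composing with $g$, we see that the inclusion $U\subseteq T$ factors, up to homotopy, through a 2-dimensional complex. So every class in $H^3(T;\mathbb Z)$ vanishes on $U$.

By Definition 1, $T$ is covered by $\kappa+1$ such open sets. But $T$ has $\lfloor m/3\rfloor$ classes of degree 3 with a nonzero product. The cup-length principle gives $\kappa\ge\lfloor m/3\rfloor$. Finally, $\gamma=0$ because $\mathbb R^n$ contracts to a point of $K$. ∎

### Theorem 3

**Statement 1.** Otherwise the $\gamma$ open sets $\{x\in D:\mu_x(t_i)>-2\varepsilon\}$ would cover $D$. As in the proof of Theorem 1, each of them deforms into $K$. This contradicts the definition of $\gamma$.

**Statement 2.** We introduce a virtual state $y\in X$ that crosses each of $\gamma$ walls at most once. The plant will be in $K$ whenever $y$ is away from the walls.

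*Step 1: The walls.* Cover $X$ by open sets $U_0,\dots,U_\gamma$ that deform into $K$, and take a subordinate smooth partition of unity $\lambda_0,\dots,\lambda_\gamma$. By Sard's theorem, we can choose $a_1,\dots,a_\gamma\in(0,1/(\gamma+1))$ such that $(a_i)_{i\in I}$ is a regular value of $(\lambda_i)_{i\in I}$ for every nonempty $I\subseteq\{1,\dots,\gamma\}$. Put $w_i=\lambda_i-a_i$.

At each point, the differentials of those $w_i$ that vanish there are linearly independent. So locally there is a vector field that increases all of them. A partition of unity gives a smooth field $V$ with $dw_i(V)>0$ on $\{w_i=0\}$ for every $i$. By compactness, after scaling $V$ there is a $\delta>0$ with

$$dw_i(V)\ge2\quad\text{on }\{|w_i|\le4\delta\}.$$

*Step 2: Away from the walls.* Let $E=\{y:|w_i(y)|\ge\delta\text{ for all }i\}$. Let $E_0$ be the part of $E$ where all $w_i$ are negative, and $E_i$ the part where $i$ is the first index with $w_i>0$. These compact sets are disjoint. Moreover $E_i\subseteq U_i$, since $\lambda_i>0$ on $E_i$; for $i=0$ this uses $\sum a_i<1$.

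Cut off the deformations of the $U_i$ within disjoint neighborhoods of the $E_i$. Together they give a map $X\to X$ that is homotopic to the identity and sends $E$ into $K$. Compose it with the push and take a smooth approximation. We obtain a smooth homotopy $\omega_s:X\to X$ with $\omega_0=\mathrm{id}$ and $\mu\circ\omega_1>0$ on $E$.

*Step 3: Coordinates.* The map $\omega_1$ need not be invertible. We use memory $z\in\mathbb R^N$ to recover $y$ from the closed-loop state. The maps $y\mapsto(y,sy)$, followed by $y\mapsto(\omega_s(y),y)$, for $s\in[0,1]$, form an isotopy of embeddings $X\to X\times\mathbb R^N$. By the isotopy extension theorem [25, Ch. 8, Thm. 1.3], there is a compactly supported diffeomorphism $\Psi$ of $X\times\mathbb R^N$ with

$$\Psi(y,0)=(\omega_1(y),y).$$

Use $(y,e)=\Psi^{-1}(x,z)$ as new coordinates, and regard each $w_i$ as a function of $y$. By compactness there is an $\eta>0$ such that

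$$y\in E\ \text{ and }\ |e|\le3\eta\quad\Longrightarrow\quad\mu(x)>0.\tag{$*$}$$

Choose $\varrho>1$ so that $\Psi$ is the identity for $|z|\ge\varrho-1$. Then $\Psi$ preserves $Q=X\times\{|z|\le\varrho\}$, and so $|e|\le\varrho$ on $Q$.

*Step 4: The feedback.* Let $F$ be the field $\dot y=V(y)$, $\dot e=-e$, cut off outside a neighborhood of $Q$. Apply Lemma 3, and add the phase of the period to the memory as a circle-valued clock. This gives a smooth time-invariant feedback. Near $|z|=\varrho$ the $z$-component of $F$ is $-z$, so $Q$ is forward invariant by Lemma 3(c).

By Lemma 3(a) and (b), we can fix $\Delta\in(0,1)$ so small that for all $q\in Q$:

- (A) during the period starting at $q$, each $w_i$ varies by less than $\delta$, and $e$ by less than $\eta$;
- (B) if $|w_i(q)|\le4\delta$, then $w_i(P(q))>w_i(q)+\Delta$;
- (C) $|e(P(q))|<(1-\Delta)|e(q)|+\eta\Delta$.

These are strict inequalities on compact sets. They therefore remain true for the motion over one period under sufficiently small disturbances of $\dot x$. Such disturbances do not affect the invariance of $Q$.

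*Step 5: Counting violations.* From any initial state, the clock reaches phase zero within one period. Let $q_0,q_1,\ldots\in Q$ be the states at the successive times of phase zero.

By (C), $|e(q_k)|\le\eta+(1-\Delta)^k\varrho$. With (A), this gives $|e|\le3\eta$ throughout all periods $k\ge k_0$, where $k_0$ does not depend on the initial state.

Fix $i$. By (B), the value $w_i(q_k)$ increases by more than $\Delta$ per period while it lies in $[-2\delta,2\delta]$. Once it exceeds $2\delta$, it does so forever: this follows from (B) when the value is at most $4\delta$, and from (A) otherwise. Hence the indices $k$ with $|w_i(q_k)|\le2\delta$ form a single block of at most $4\delta/\Delta+1$ consecutive integers. In every other period, $|w_i|>\delta$ throughout, by (A).

By $(*)$, the requirement can thus fail only in the initial partial period, in the next $k_0$ periods, or in one of the $\gamma$ blocks. If $\Lambda$ is the length of a period, the claim holds with $\tau=\Lambda\cdot\max\{k_0+1,\ 4\delta/\Delta+1\}$. ∎
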